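# Tight Sample Complexity of Rotation-Invariant Semantic-based Distributed Learning for Gaussian Index and Subspace Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semantic-based distributed learning, nodes keep their encoders private, exchange statistics of their representations, and fuse their outputs at test time. We determine how much data such a network needs in two Gaussian models when local training is rotation invariant, as it is for gradient descent on dense first layers with independent Gaussian initializations. Inputs have dimension $D$, and the nodes may share $r\le D$ unlabeled anchor inputs that are independent of the task and the data.

First, consider any single-index classification task with noisy labels and generative exponent $k$, with at most a small constant times $D$ samples per node. The total sample size needed to estimate the index of a test input, up to sign for even $k$, has order
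$$\min_{\ell\in\{\ell_0,k\}}\frac{D^{(k+\ell)/2}}{(r+1)^{\ell-1}},$$
where $\ell_0=1$ for odd $k$ and $\ell_0=2$ for even $k$. Without anchors this is $D^{\lfloor k/2\rfloor+1}$, against $D$ for unrestricted learning. The converse allows unlimited rounds, bandwidth and computation, and any fusion rule. The matching protocols average one scalar per node at test time, although their training with anchors is not computationally efficient.

Second, for Gaussian classes spiked on orthogonal subspaces, the threshold is $D^2/(r+1)$ whenever each node holds any fixed fraction less than one of the spectral threshold. It is attained in polynomial time by exchanging class second moments.

**Index Terms**—Distributed learning, representation learning, semantic communication, sample complexity, single-index models.

## I. Introduction

Devices with different neural architectures cannot average their parameters, but they can communicate in a common latent space. Tian, Ben Issaid and Bennis [1] build a distributed framework on this idea and on maximal coding rate reduction (MCR$^2$) [2]. Each node trains a private encoder and sends the class-wise second moments of its features to its neighbors. A test input is classified from the average of all encoder outputs.

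The theory in [1] concerns the geometry of the optimal training features and the convergence of the updates. Its conclusion leaves open how well such a network generalizes when local datasets are small. This question is central, because the purpose of cooperation is to make many small datasets act as one large dataset.

Under rotation-invariant training, the nodes have no common coordinate system for their inputs, even when their latent spaces agree. Each input seen by all nodes supplies one common direction. The test input is one such input, and public anchors supply more. We determine how many samples these directions are worth.

### A. Related Works

**Distributed Representation Learning.** Heterogeneous models can cooperate through class prototypes [3], or through predictions or representations of shared inputs [4], [5]. Shared inputs also align latent spaces, under the names anchors [6] and pilots [7]. The landscape analysis of MCR$^2$ in [8] treats features as free variables, so it does not address generalization. Konti et al. [9] show that a shared head need not produce collaboration.

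The closest analysis of test-time fusion is by Hu, Kayaalp and Sayed [10]. They prove error guarantees for independently trained agents and compare them with the corresponding centralized guarantee. We know of no earlier converse that covers every fusion rule and matches an upper bound for every number of anchors.

**Lower Bounds from Symmetry.** Ng [11], Li, Zhang and Arora [12], and Abbe and Boix-Adserà [13] derive lower bounds for a single learner from the invariance of its training. Proposition 1 applies their argument at each node. Our work begins after this step, since the nodes remain coupled through the anchors and the test input.

**Index and Spiked Models.** Damian et al. [14] introduced the generative exponent and a partial trace estimator for single-index models. Joshi et al. [15] explained that estimator through spherical harmonics of degrees one and two. We use both ideas. The superlinear sample lower bounds in these works concern statistical queries or low-degree polynomials, whereas ours are information-theoretic. Contracting a moment against copies of an informative direction, as in Algorithm 2, also appears in [16].

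We also use the spectral transition of spiked matrices [17], [18], second-moment arguments in the style of [19], and the entropy inequality of Carlen, Lieb and Loss [20]. Lemma 3 is a channel comparison in the spirit of the $\chi^2$ form of the less noisy order [21].

### B. Contribution

Let $\ell_0=1$ for odd $k$ and $\ell_0=2$ for even $k$. Define
$$
n_*=\min_{\ell\in\{\ell_0,k\}}\frac{D^{(k+\ell)/2}}{(r+1)^{\ell-1}}. \tag{1}
$$
The minimum is attained at $\ell_0$ if $r+1\le\sqrt D$, and at $k$ otherwise. Table I lists the first cases.

**Table I.** Order of $n_*$.

| $k$ | $r=0$ | $r+1\le\sqrt D$ | $r+1\ge\sqrt D$ | $r=D$ |
|---|---|---|---|---|
| 1 | $D$ | $D$ | $D$ | $D$ |
| 2 | $D^2$ | $D^2/(r+1)$ | $D^2/(r+1)$ | $D$ |
| 3 | $D^2$ | $D^2$ | $D^3/(r+1)^2$ | $D$ |
| 4 | $D^3$ | $D^3/(r+1)$ | $D^4/(r+1)^3$ | $D$ |

For rotation-invariant protocols we prove three results.

- For every noisy Gaussian single-index task, if each node holds at most $cD$ samples, then $o(n_*)$ samples in total reveal asymptotically nothing about the test label or its index. The key step bounds the information that one small dataset carries about a few coordinates of the hidden direction.
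- If the total sample size is much larger than $n_*$, averaging private encoders recovers the index, up to sign for even $k$. There is no logarithmic gap. In particular, for odd $k$ the first $\sqrt D$ anchors save only a constant factor, while for even $k$ the sample complexity falls as $1/(r+1)$ from the start.
- For Gaussian classes spiked on orthogonal subspaces, the threshold $D^2/(r+1)$ holds at every fixed signal strength. It persists up to the exact local sample ratio at which one node begins to learn alone.

Section II defines the models. Sections III and IV give the algorithms, Section V states the theorems, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminary

### A. System Model

A connected network has $N$ nodes. Node $i$ holds $m$ independent samples $(x_{ij},y_{ij})\in\mathbb R^D\times\{1,\dots,K\}$ from a common distribution, and $n=Nm$.

Every node receives the anchors $a_1,\dots,a_r\in\mathbb R^D$, where $0\le r\le D$. They are independent of the task and of all samples. The converses allow any such anchors. The algorithms use independent $\mathcal N(0,I_D)$ anchors, which can be generated from shared randomness.

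At test time a fresh pair $(x_0,y_0)$ is drawn. Every node receives $x_0$, and the network produces an output.

### B. Latent Protocols

Let $O_i$ consist of the labels at node $i$ and the Gram matrix of
$$x_{i1},\dots,x_{im},\ a_1,\dots,a_r,\ x_0 .$$
Write $O=(O_1,\dots,O_N)$.

**Definition 1.** A protocol is *latent* if the conditional law of its output, given the task, the anchors and all samples, depends only on $O$.

Thus the output is unaffected by a separate rotation of the input space at each node. No limit is placed on communication or computation.

**Proposition 1.** *(Gradient training is latent.)* Suppose that the following hold at each node $i$.

1. Input vectors $v$ enter through a dense first layer $v\mapsto W_iv$. The entries of $W_i$ are initialized as i.i.d. centered Gaussians, independently of everything else.
2. $W_i$ is trained by stochastic gradient descent, with optional momentum and weight decay, on losses that depend on $W_i$ through the products $W_iv$.
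3. All messages, outputs and other computations use $W_i$ and the input vectors only through these products.

Then the protocol is latent.

*Proof.* See Appendix A.

The remaining layers may differ arbitrarily between nodes. With such first layers, Proposition 1 covers Algorithm 1 of [1] together with its averaged classifier. It also covers prototype exchange, and distillation or alignment on the anchors. A first-layer initialization common to all nodes is covered by counting its rows as anchors.

### C. Data Models

**Single-index tasks.** The label has law $\pi$, with all $\pi_y>0$. Given $y$, the input has density $L_y(w^Tx)$ with respect to $\mathcal N(0,I_D)$. The unit vector $w$ is unknown, and each $L_y$ is a known probability density with respect to $\gamma=\mathcal N(0,1)$. We call $g_0=w^Tx_0$ the *index* of the test input.

**Assumption 1.** The functions $L_y$ lie in $L^2(\gamma)$, are not all constant, and satisfy $L_y\ge c_0>0$.

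This includes every nontrivial model in which $x\sim\mathcal N(0,I_D)$ and the label probabilities are functions of $w^Tx$ bounded away from zero. In that case, unlabeled samples are valid anchors.

Let $h_q$ be the orthonormal Hermite polynomials, and set
$$
\zeta_q(y)=\int L_yh_q\,d\gamma,\qquad \lambda_q=\sum_y\pi_y\zeta_q(y)^2,\qquad \lambda=\sum_{q\ge1}\lambda_q<\infty .
$$
The *generative exponent* [14] is $k=\min\{q\ge1:\lambda_q>0\}$.

Let $H_q(x)$ be the symmetric Hermite tensor with $\langle H_q(x),w^{\otimes q}\rangle=h_q(w^Tx)$ for unit $w$. For Gaussian $x$ and a symmetric tensor $T$, we have $\mathbb E\langle H_q(x),T\rangle^2=\|T\|_F^2$. With respect to $\nu=\mathcal N(0,I_D)\otimes\pi$, one sample has density
$$
p_w(x,y)=1+\sum_{q\ge k}\zeta_q(y)\langle H_q(x),w^{\otimes q}\rangle . \tag{2}
$$
Hence, with $t=w^Tw'$,
$$
0\le\int p_wp_{w'}\,d\nu=1+\sum_{q\ge k}\lambda_qt^q\le e^{\lambda|t|^k}. \tag{3}
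$$

**Subspace tasks.** Fix $K\ge2$, $p\ge1$ and $\beta>0$. The unknown matrix $[U_1,\dots,U_K]\in\mathbb R^{D\times Kp}$ has orthonormal columns, and
$$
x\mid y\sim\mathcal N(0,\ I_D+\beta U_yU_y^T). \tag{4}
$$
This is a noisy version of the union-of-subspaces structure behind MCR$^2$. In this model each node holds $m$ samples *of each class*, $n=Nm$, and $y_0$ is uniform. The Bayes classifier is $\arg\max_y\|U_y^Tx_0\|$.

Throughout, $c$ and $C$ denote positive constants that do not depend on $D,N,m,r$.

## III. Distributed Learning without Anchors

For $1\le\ell\le k$ with $k-\ell$ even, define the partial trace statistic
$$
T_\ell(x,y;b_1,\dots,b_\ell)=\frac{\zeta_k(y)}{\lambda_k}\Big\langle H_k(x),\ b_1\otimes\dots\otimes b_\ell\otimes I_D^{\otimes(k-\ell)/2}\Big\rangle . \tag{5}
$$
For $k=\ell=2$, it is a label-dependent multiple of $(b_1^Tx)(b_2^Tx)-b_1^Tb_2$.

**Proposition 2.** *(Local statistics.)* The statistic $T_\ell$ depends only on $y$ and the Gram matrix of $x,b_1,\dots,b_\ell$. For a sample with density $p_w$,
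$$
\mathbb E\,T_\ell=\prod_{j=1}^\ell w^Tb_j,\qquad \mathbb E\,T_\ell^2\le CD^{(k-\ell)/2}\prod_{j=1}^\ell\|b_j\|^2 . \tag{6}
$$

*Proof.* See Appendix B.

Without anchors, the only vector known to every node is the test input, so we use it in every slot.

> **Algorithm 1: Distributed Learning without Anchors**
> 1. Node $i$ forms the encoder $f_i(x)=\frac1m\sum_jT_{\ell_0}(x_{ij},y_{ij};x,\dots,x)$.
> 2. The network computes $z=\frac1N\sum_if_i(x_0)$.
> 3. Output $\hat g=z$ for odd $k$, and $\hat g=\sqrt{|z|}$ for even $k$.

**Remark 1.** *(Cost analysis.)* Algorithm 1 needs no communication during training. For each test input, a node computes $m$ inner products and contributes one scalar to a network average.

## IV. Distributed Learning with Anchors

The span of the anchors contains a unit vector whose correlation with $w$ is about $\sqrt{r/D}$. The nodes first find this vector together. They then use it to build linear encoders whose signals add coherently.

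Let $A\in\mathbb R^{D\times r}$ be the Gram–Schmidt basis of the anchors. A node can compute $A^Tx$ from inner products.

> **Algorithm 2: Distributed Learning with Anchors**
>
> Let $\ell$ attain the minimum in (1), and let $\omega=n/n_*$.
> 1. Fix a $(1/\omega)$-net of the unit sphere of $\mathbb R^r$ with at most $(3\omega)^r$ points. Let $\mathcal B$ be its image under $A$.
> 2. Split the $n$ samples into halves by a fixed rule. Divide the first half into $Q=\lceil16r\log(3\omega)\rceil$ equal blocks, discarding the remainder.
> 3. For $b\in\mathcal B$, let $\hat\mu(b)$ be the median of the block averages of $T_\ell(x,y;b,\dots,b)$. Choose a maximizer $\hat b$ and broadcast $A^T\hat b$.
> 4. Let $n_2$ be the size of the second half. Summing over its samples in that half, node $i$ forms
> $$f_i(x)=\frac{N}{n_2}\Big(\frac Dr\Big)^{(\ell-1)/2}\sum_jT_\ell(x_{ij},y_{ij};\hat b,\dots,\hat b,x).$$
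> 5. Output $\hat g=\frac1N\sum_if_i(x_0)$.

For subspace tasks, an eigendecomposition replaces the search. Split the samples of class $y$ into halves, with second-moment matrices $\hat\Sigma_y^{(1)}$ and $\hat\Sigma_y^{(2)}$. These $D\times D$ matrices are never transmitted. Every expression involving them below is obtained by summing terms that the nodes compute locally from inner products.

> **Algorithm 3: Distributed Learning of Class Subspaces**
>
> Let $\omega=n(r+1)/D^2$. If $r+1\le\sqrt\omega$, output $\arg\max_yx_0^T(\hat\Sigma_y^{(2)}-I)x_0$. Otherwise:
> 1. Pool the class second moments of the features $A^Tx$ to obtain $V_y=A^T\hat\Sigma_y^{(1)}A$.
> 2. Let $E_y\in\mathbb R^{r\times p}$ contain the top $p$ eigenvectors of $V_y$.
> 3. At test time, compute $z_y=\beta^{-1}\sqrt{D/r}\;E_y^TA^T(\hat\Sigma_y^{(2)}-I)x_0$.
> 4. Output $\arg\max_y\|z_y\|$.

**Remark 2.** *(Computational cost analysis.)* Algorithm 3 runs in polynomial time. The search in Algorithm 2 is exponential in $r$. For $k\ge3$ and $r=D$, the computational lower bounds of [14] suggest that no efficient method has the same sample complexity.

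**Remark 3.** *(Communication cost analysis.)* Algorithm 3 pools $K$ matrices of size $r\times r$ once. This is the message format of [1] with latent dimension $r$. At test time each node contributes at most $Kp$ scalars in Algorithm 3, and one scalar in Algorithm 2.

## V. Theoretical Analysis

Let $w$ be uniform on the unit sphere, and let $X$ be the dataset of one node. The converse is governed by the mutual information
$$
J(s)=I(w_1,\dots,w_s;\,X).
$$

**Proposition 3.** *(Information about a few coordinates.)* Under Assumption 1 with $k\ge2$, there are $c,C>0$ such that, for all large $D$ and all $m\le cD$,
$$
J(s)\le Cm\big[(s/D)^k+D^{-k/2}\big]\qquad\text{for }1\le s\le D/2. \tag{7}
$$
If $k$ is even, then also
$$
J(s)\le Cm\,s^2D^{-k/2-1}\qquad\text{for }1\le s\le\sqrt D. \tag{8}
$$

*Proof.* See Appendix C.

Bound (7) follows from a comparison with pure noise. Its term $mD^{-k/2}$ includes evidence that some hidden direction exists, which says nothing about where that direction points. Bound (8) removes this term. Its proof compares the data with a Gaussian tensor model and reveals the even tensors before the odd ones.

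**Theorem 1.** *(Converse.)* Under Assumption 1, there are $c,C>0$ such that the following holds for all large $D$, all $m\le cD$, all $N$ and all $0\le r\le D$. Let $w$ be uniform. For every latent protocol, the joint law of $(y_0,g_0)$ and the output is within total variation distance
$$
\Delta=C\Big(\sqrt{n/n_*}+D^{-1/2}\Big)
$$
of a law under which $(y_0,g_0)$ has its true distribution and is independent of the output. In particular, the classification accuracy is at most $\max_y\pi_y+\Delta$.

*Proof.* See Appendix D.

**Theorem 2.** *(Achievability.)* Under Assumption 1, let $D\to\infty$ and $n/n_*\to\infty$, with Gaussian anchors and any $m\ge1$. Use Algorithm 1 if $r+1\le\min\{\sqrt{n/n_*},\sqrt D\}$, and Algorithm 2 otherwise. This protocol is latent. For every sequence of unit vectors $w$, in probability,
$$
\hat g-g_0\to0\quad(k\text{ odd}),\qquad\qquad |\hat g|-|g_0|\to0\quad(k\text{ even}).
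$$
If $k$ is odd, or if all $L_y$ are even functions, a classifier based on $\hat g$ attains the Bayes accuracy in the limit.

*Proof.* See Appendix E.

Since $g_0$ has a density, Theorem 1 rules out consistent estimation of $|g_0|$ when $n=o(n_*)$. The two theorems therefore identify $n_*$ as the threshold for every task satisfying Assumption 1. For even $k$ and links that are not even, we do not determine the further cost of recovering the sign.

**Remark 4.** If the anchors are the $D$ standard basis vectors, every protocol is latent. Thus the threshold for unrestricted learning has order $D$. Also, if $m/D\to\infty$, one node can draw $D$ private anchors and run Algorithm 2 alone. Hence the condition $m\le cD$ has the right order.

For subspace tasks we obtain the sharp constant in this condition.

**Theorem 3.** *(Subspace tasks.)* In model (4), let $[U_1,\dots,U_K]$ be uniformly distributed, and let $D\to\infty$.

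1. If $\limsup m\beta^2/D<1$ and $n(r+1)/D^2\to0$, every latent protocol has accuracy at most $1/K+o(1)$.
2. If $n(r+1)/D^2\to\infty$, Algorithm 3 with Gaussian anchors attains the Bayes accuracy in the limit.
3. If $\liminf m\beta^2/D>1$, a latent protocol using one node and no anchors has accuracy exceeding $1/K$ by a positive constant.

*Proof.* See Appendix F.

Part 3 follows from the known spectral transition and shows that Part 1 is sharp. Without anchors, as $m\beta^2/D$ crosses one, the number of nodes needed to beat chance drops from order $D$ to one.

**Remark 5.** *(Scope.)* Some restriction on the protocol is necessary, since unrestricted messages could contain the raw data. Convolutional first layers, Adam and pretrained encoders generally violate Definition 1. The experiments in [1] use convolutions and Adam, so our converses do not apply to those runs. We also treat one test input at a time. Further shared inputs that are independent of the task and the data must be counted as anchors.

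## VI. Conclusion

We determined the sample complexity of rotation-invariant semantic-based learning with small local datasets, for noisy Gaussian single-index tasks and Gaussian subspace tasks. Test-time averaging pools the data at the centralized rate when $k=1$. For $k\ge2$, every latent protocol without anchors loses a polynomial factor, and (1) gives the rate at which anchors remove that loss. A function of the average of suitable private encoders is optimal in order among all fusion rules.

Two questions remain open here: the corresponding law for the smaller symmetry groups of convolutional encoders, and the best rate achievable in polynomial time when $k\ge3$ and $r>\sqrt D$.

## Appendix

### A. Proof of Proposition 1

Fix orthogonal matrices $R_1,\dots,R_N$. At node $i$, replace each input vector $v$ by $R_iv$, and replace the initial matrix $W_i$ by $W_iR_i^T$. All products $W_iv$ are unchanged.

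A gradient with respect to $W_i$ has the form $\sum_v\delta_vv^T$, where the vectors $\delta_v$ are computed from unchanged quantities. It is therefore multiplied on the right by $R_i^T$, as are the momentum and weight decay terms. By induction, every iterate of $W_i$ is multiplied by $R_i^T$, and every message and output is unchanged.

The transformed initialization has the same law as the original one. So the law of the output is invariant under $R_1,\dots,R_N$. Two lists of vectors with the same Gram matrix differ by an orthogonal map, so this law depends only on $O$. ∎

### B. Proof of Proposition 2

For orthogonal $R$, we have $H_k(Rx)=R^{\otimes k}H_k(x)$, and the tensor $I_D$ is invariant. This proves the first claim.

By (2), $\mathbb E[\zeta_k(y)H_k(x)]=\lambda_kw^{\otimes k}$. Contracting and using $\|w\|=1$ gives the mean.

The Cauchy–Schwarz inequality and Gaussian hypercontractivity for polynomials of degree $k$ give
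$$
\mathbb E\,T_\ell^2\le\|p_w\|_{L^2(\nu)}\|T_\ell\|_{L^4(\nu)}^2\le C\big\|b_1\otimes\dots\otimes b_\ell\otimes I_D^{\otimes(k-\ell)/2}\big\|_F^2 .
$$
Since $\|I_D\|_F^2=D$, this proves (6). ∎

### C. Proof of Proposition 3

If $\tau$ is a coordinate of a uniform unit vector in $\mathbb R^{D'}$, its even moments are at most those of $\mathcal N(0,1/D')$. Hence
$$
\mathbb Ee^{a\tau}\le e^{a^2/(2D')},\qquad
\mathbb Ee^{aD'\tau^2/2}\le(1-a)^{-1/2}\ \ (0\le a<1),\qquad
\mathbb E|\tau|^q\le C_qD'^{-q/2}. \tag{9}
$$
For $u=(w_1,\dots,w_s)$, it follows that $\mathbb E\|u\|^{2q}\le C_q(s/D)^q$ for $q\ge1$.

An *experiment* is an observation $Y$ whose law given $w$ has density $\Lambda_w$ with respect to a fixed probability measure $P_0$. All our experiments are equivariant: a rotation of $w$ corresponds to a bijection of $Y$ that preserves $P_0$. The *kernel* $\Phi=\mathbb E_0[\Lambda_w\Lambda_{w'}]$ is therefore a function of $t=w^Tw'$. We also write $J(s)$ for $I(u;Y)$.

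The information $J(s)$ is at most the mean divergence of the law of $Y$ given $u$ from $P_0$. Using $\mathrm{KL}\le\log(1+\chi^2)$, we obtain
$$
J(s)\le\mathbb E_u\log\mathbb E_\tau\,\Phi\big(\|u\|^2+(1-\|u\|^2)\tau\big), \tag{10}
$$
where $\tau$ is as in (9) with $D'=D-s$.

Brackets $\langle\cdot\rangle$ with one argument denote the average over independent draws $w,w'$ from the posterior given $Y$, with $t=w^Tw'$. Put $S=\lfloor\sqrt D\rfloor$.

**Lemma 1.** *(Posterior overlaps.)* Fix $\delta\in(0,1)$ and $q\ge0$. If $\Phi(t)\le e^{(1-\delta)Dt^2/2}$ for all $t$, then for large $D$,
$$
\mathbb E\big\langle|t|^q(1-|t|)^{-2S}\big\rangle\le C_{q,\delta}D^{-q/2}.
$$

*Proof.* Let $H(t)$ be the function in brackets, and let $\bar\Lambda=\mathbb E_w\Lambda_w$. Then
$$
(\mathbb E\langle H\rangle)^2=(\mathbb E_0[\bar\Lambda\langle H\rangle])^2\le\mathbb E_0[\bar\Lambda^2\langle H^2\rangle]=\mathbb E_{w,w'}[H(t)^2\Phi(t)],
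$$
where the last expectation uses independent uniform vectors. Their overlap has density at most $\sqrt D(1-t^2)^{(D-3)/2}$. Moreover,
$$
(1-|t|)^{-4S}\le e^{4S|t|}(1-t^2)^{-4S},
$$
and $(D-3)/2-4S\ge(1-\delta/2)D/2$ for large $D$. The last expectation is thus at most
$$
\sqrt D\int_{\mathbb R}|t|^{2q}e^{4\sqrt D|t|-\delta Dt^2/4}\,dt=CD^{-q}.\qquad∎
$$

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. The quadratic form $f\mapsto\mathbb E(\mathbb E[f(w)\mid Y])^2$ is rotation invariant, and $\mathcal H_\ell$ is irreducible. The form therefore has the same value $\kappa_\ell$ on every $f\in\mathcal H_\ell$ of unit $L^2$ norm.

Let $G_\ell$ be the Gegenbauer polynomial with $G_\ell(1)=1$. The addition theorem [22] gives $\kappa_\ell=\mathbb E\langle G_\ell(t)\rangle$. In particular, $\kappa_1=\mathbb E\langle t\rangle$. Define
$$
\chi_S=\sum_{\ell\ge1}\binom{S+\ell-1}{\ell}\kappa_\ell,\qquad
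F_\theta(t)=\sum_{\ell\ge1}\theta^\ell\binom{S+\ell-1}{\ell}G_\ell(t)\quad(0<\theta<1).
$$
By monotone convergence, $\chi_S=\lim_{\theta\uparrow1}\mathbb E\langle F_\theta\rangle$. By the addition theorem, $F_\theta(w^Tw')=\langle\psi(w),\psi(w')\rangle$ for a bounded Hilbert-valued map $\psi$ with prior mean zero.

**Lemma 2.** *(Harmonic expansion.)* For large $D$ and $1\le s\le S$,
$$
J(s)\le s\kappa_1+\frac{4s^2}{D}\chi_S .
$$
Moreover, $|F_\theta(t)|\le2(1-|t|)^{-S}$.

*Proof.* The polynomials in $u$ of degree at most $\ell$ are exactly the elements of $\mathcal H_0\oplus\dots\oplus\mathcal H_\ell$ that are invariant under orthogonal maps of the last $D-s$ coordinates. They form a space of dimension $\binom{s+\ell}{\ell}$. Hence the square-integrable functions of $u$ have an orthonormal basis with $\binom{s+\ell-1}{\ell}$ members in $\mathcal H_\ell$.

Apply $\mathrm{KL}\le\chi^2$ to the posterior and prior of $u$. Parseval's identity gives
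$$
J(s)\le\sum_{\ell\ge1}\binom{s+\ell-1}{\ell}\kappa_\ell .
$$
For $\ell\ge2$,
$$
\binom{s+\ell-1}{\ell}\Big/\binom{S+\ell-1}{\ell}=\prod_{j=0}^{\ell-1}\frac{s+j}{S+j}\le\frac{s(s+1)}{S(S+1)}\le\frac{4s^2}D .
$$
This proves the first claim.

Laplace's formula [22] states that $G_\ell(t)=\mathbb Ez^\ell$, where $z=t+\mathrm i\sqrt{1-t^2}\,\eta$ and $\eta$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Since $|z|\le1$, summing gives $F_\theta(t)=\mathbb E(1-\theta z)^{-S}-1$. The second claim follows from $|1-\theta z|\ge1-\theta t\ge1-|t|$. ∎

**Lemma 3.** *(Gaussian comparison.)* Under Assumption 1, set $\alpha_q=m\lambda_q/c_0$. Let
$$
Y=(Y_q)_{q\ge k},\qquad Y_q=\sqrt{\alpha_q}\,w^{\otimes q}+Z_q,
$$
where the $Z_q$ are independent standard Gaussian vectors in the spaces of symmetric tensors. For every prior on $w$ and every bounded $f$,
$$
\operatorname{Var}\mathbb E[f(w)\mid X]\le\operatorname{Var}\mathbb E[f(w)\mid Y].
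$$

*Proof.* First compare one sample $V$ with the observation
$$
W(h)=\int p_wh\,d\nu+\sqrt{c_0}\,Z(h),\qquad h\in L^2(\nu),
$$
where $Z$ is an independent isonormal Gaussian process.

Assume $\mathbb Ef=0$. Put $\bar p=\mathbb Ep_w$ and $h=\mathbb E[f(w)p_w]/\bar p$. Then $h$ is bounded, $h(V)=\mathbb E[f\mid V]$, and
$$
v:=\operatorname{Var}\mathbb E[f\mid V]=\int h^2\bar p\,d\nu=\operatorname{Cov}(f,W(h)).
$$
The function $p_w-c_0$ is nonnegative and has integral at most one. By Cauchy–Schwarz,
$$
\operatorname{Var}\int p_wh\,d\nu\le\mathbb E\Big(\int(p_w-c_0)h\,d\nu\Big)^2\le\int(\bar p-c_0)h^2\,d\nu=v-c_0\|h\|_{L^2(\nu)}^2 .
$$
Thus $\operatorname{Var}W(h)\le v$. If $v>0$, it follows that
$$
\operatorname{Var}\mathbb E[f\mid W]\ge\frac{\operatorname{Cov}(f,W(h))^2}{\operatorname{Var}W(h)}\ge v .
$$
The conclusion is trivial if $v=0$.

Now replace the $m$ samples by conditionally independent copies of $W$, one at a time. At each step, condition on the other observations and apply the inequality with their posterior as the prior. By the law of total variance, the variance of the conditional mean never decreases.

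The average of the $m$ copies is sufficient for $w$. The maps $T\mapsto\lambda_q^{-1/2}\zeta_q(y)\langle H_q(x),T\rangle$, for $\lambda_q>0$, are isometries onto mutually orthogonal subspaces of $L^2(\nu)$. By (2), the rescaled coordinates of the average in these subspaces are the $Y_q$. Its other coordinates are independent of $w$ and of these. ∎

**Proof of (7).** By (3), the kernel of $X$ is at most $e^{m\lambda|t|^k}$. Put $a=2^{k-1}\lambda$. Then (10) gives
$$
J(s)\le am\,\mathbb E\|u\|^{2k}+\log\mathbb Ee^{am|\tau|^k}.
$$
Choose $c$ so that $am\le D/16\le(D-s)/8$. Since $k\ge2$, the last term is at most
$$
am\,\mathbb E\big[|\tau|^ke^{(D-s)\tau^2/8}\big]\le CmD^{-k/2},
$$
by Cauchy–Schwarz and (9). This proves (7).

**Proof of (8).** By Lemma 3, each $\kappa_\ell$ for $X$ is at most its value for $Y$. By Lemma 2, it suffices to prove for $Y$ that
$$
\chi_S\le CmD^{-k/2},\qquad\kappa_1\le CmD^{-k/2-1}. \tag{11}
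$$
We prove these bounds uniformly over finite truncations of $(Y_q)$. Martingale convergence and monotone convergence then give them for $Y$.

Choose $c$ so that $\sum_q\alpha_q\le D/4$. Any Gaussian tensor experiment with signal levels $\alpha_q'\le\alpha_q$ has kernel $\exp(\sum_q\alpha_q't^q)\le e^{Dt^2/4}$. Lemma 1 therefore applies to all of them, with $\delta=1/2$.

Suppose that some tensors have been observed, and that we add those in a finite set $\mathcal Q$ of degrees at least $k'$. Put
$$
\Psi(w)=(\sqrt{\alpha_q}\,w^{\otimes q})_{q\in\mathcal Q},\qquad\Gamma(t)=\sum_{q\in\mathcal Q}\alpha_qt^q .
$$
Reveal the new tensors continuously through $\sigma\Psi(w)+B_\sigma$, where $0\le\sigma\le1$ and $B$ is a Brownian motion.

Let $F(t)=\langle\psi(w),\psi(w')\rangle$ with $\psi$ bounded, so that $\langle F\rangle=\|\langle\psi\rangle\|^2$. The filtering equation [23] states that
$$
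d\langle\psi\rangle=\big(\langle\psi\otimes\Psi\rangle-\langle\psi\rangle\otimes\langle\Psi\rangle\big)\,d\tilde B_\sigma,
$$
where $\tilde B$ is the innovation Brownian motion. Applying Itô's isometry to each coordinate of $\psi$ and summing gives
$$
\begin{aligned}
\frac{d}{d\sigma}\mathbb E\langle F\rangle
&=\mathbb E\big\|\langle\psi\otimes\Psi\rangle-\langle\psi\rangle\otimes\langle\Psi\rangle\big\|^2\\
&\le2\,\mathbb E\langle F\Gamma\rangle+2\,\mathbb E[\langle F\rangle\langle\Gamma\rangle]\\
&\le4\big(\mathbb E\langle F^2\rangle\,\mathbb E\langle\Gamma^2\rangle\big)^{1/2}
\le CmD^{-k'/2}\big(\mathbb E\langle F^2\rangle\big)^{1/2}.
\end{aligned}\tag{12}
$$
The last step uses $|\Gamma(t)|\le Cm|t|^{k'}$ and Lemma 1.

To bound $\chi_S$, start with no observation and take $F=F_\theta$ and $k'=k$. Initially $\langle F_\theta\rangle=0$. Lemmas 1 and 2 give $\mathbb E\langle F_\theta^2\rangle\le C$, uniformly in $\theta$ and $\sigma$. Integrating (12) and letting $\theta\uparrow1$ proves the first bound in (11).

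To bound $\kappa_1$, first reveal all tensors of even degree. The posterior is then symmetric under $w\mapsto-w$, so $\langle t\rangle=0$. Next add the odd tensors. Since $k$ is even, their degrees are at least $k'=k+1$. Take $F(t)=t$, for which Lemma 1 gives $\mathbb E\langle F^2\rangle\le C/D$. Integrating (12) yields
$$
\kappa_1\le CmD^{-(k+1)/2}D^{-1/2}.
$$
This proves (11), and hence (8). ∎

### D. Proof of Theorem 1

Let $P$ be the true law of all variables. Let $P^\circ$ be the same law, except that $(x_0,y_0)\sim\nu$ is independent of everything else. Under $P^\circ$, the index $g_0$ has law $\gamma$. Write
$$\mathcal V=(x_0,a_1,\dots,a_r,O),$$
and let $I^\circ$ be the mutual information between $g_0$ and $\mathcal V$ under $P^\circ$.

We use the following inequality of Carlen, Lieb and Loss [20]. If $\rho_0$ is the uniform law on the unit sphere of $\mathbb R^D$ and $\rho$ has a density with respect to it, their coordinate marginals satisfy
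$$
\sum_{j=1}^D\mathrm{KL}(\rho^{(j)}\,\|\,\rho_0^{(j)})\le2\,\mathrm{KL}(\rho\,\|\,\rho_0). \tag{13}
$$

**Lemma 4.** *(Reduction to one node.)* Suppose that the local datasets are i.i.d. given $w$, and that rotating $w$ rotates the law of their input vectors. For every integer $s$ with $\min\{r+1,D\}\le s\le D$,
$$
I^\circ\le\frac1{D-1}+\frac{2N}{s}J(s).
$$

*Proof.* Work under $P^\circ$. As a function of $x_0$ and the anchors, choose an orthonormal basis whose first vector is $x_0/\|x_0\|$ and whose first $s$ vectors span a space containing the anchors.

Condition on $x_0$ and the anchors. In this basis $w$ is still uniform, and $g_0=\|x_0\|w_1$. Let $\bar O_i$ consist of the labels at node $i$, the first $s$ coordinates of its inputs, and the Gram matrix of their remaining coordinates. Then $O_i$ is a function of $\bar O_i$.

Given $w$, the $\bar O_i$ are independent, and their law depends only on $u=(w_1,\dots,w_s)$. Therefore
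$$
I(w;\bar O)=I(u;\bar O)\le\sum_iI(u;\bar O_i)\le NJ(s).
$$
By symmetry, $I(w_j;\bar O)$ is the same for all $j\le s$. Applying (13) to the posterior and averaging gives $I(w_1;\bar O)\le2NJ(s)/s$.

By the chain rule, it remains to bound the information about $g_0$ in $x_0$ and the anchors. This equals $I(g_0;\|x_0\|)$. The pair $(g_0,\|x_0\|)$ has the law of $(\xi_1,\|\xi\|)$ for $\xi\sim\mathcal N(0,I_D)$. So the information is the differential entropy of $\chi^2_D$ minus that of $\chi^2_{D-1}$. For $a\ge1$, the derivative in $a$ of the entropy of $\chi^2_{2a}$ is
$$
1-(a-1)\sum_{j\ge0}(a+j)^{-2}\le\frac1a .
$$
The difference is thus at most $1/(D-1)$. ∎

We now choose $s$ in Lemma 4.

- If $k=1$ or $r+1>D/2$, take $s=D$. By (3), $J(D)\le m\log(1+\lambda)$, and in these cases $n_*\le2^{k-1}D$.
- If $k\ge2$ and $\sqrt D<r+1\le D/2$, take $s=r+1$. By (7), $J(s)/s\le Cm(r+1)^{k-1}D^{-k}$.
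- If $k\ge3$ is odd and $r+1\le\sqrt D$, take $s=\lceil\sqrt D\rceil$. By (7), $J(s)/s\le CmD^{-(k+1)/2}$.
- If $k$ is even and $r+1\le\sqrt D$, take $s=r+1$. By (8), $J(s)/s\le Cm(r+1)D^{-k/2-1}$.

In every case,
$$
I^\circ\le C\,(n/n_*+1/D). \tag{14}
$$

Let $\mu$ be the law of $(g_0,\mathcal V)$ under $P^\circ$, and let $\mu'$ be the product of its marginals. Both give $g_0$ the law $\gamma$. For any nonnegative $h\in L^2(\gamma)$,
$$
\begin{aligned}
\int h(g)\,|d\mu-d\mu'|
&\le\Big(\int h^2\big(\sqrt{d\mu}+\sqrt{d\mu'}\big)^2\Big)^{1/2}\Big(\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2\Big)^{1/2}\\
&\le2\|h\|_{L^2(\gamma)}\sqrt{I^\circ},
\end{aligned}\tag{15}
$$
because the squared Hellinger distance is at most $\mathrm{KL}(\mu\|\mu')=I^\circ$.

We have $dP/dP^\circ=L_{y_0}(g_0)$. Hence the true law of $(y_0,g_0,\mathcal V)$ is $\pi_yL_y(g)\,d\mu$. Under $\pi_yL_y(g)\,d\mu'$, the pair $(y_0,g_0)$ has its true law and is independent of $\mathcal V$. By (15), these two laws are within total variation distance $\sqrt{(1+\lambda)I^\circ}$.

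The output of a latent protocol is a randomized function of $\mathcal V$. Data processing and (14) complete the proof. ∎

### E. Proof of Theorem 2

Both algorithms are latent by Proposition 2. Put $\omega=n/n_*$. The law of $g_0$ does not depend on $D$, and $\|x_0\|^2=O_P(D)$.

*Algorithm 1.* Given $x_0$, (6) shows that $z$ has mean $g_0^{\ell_0}$ and variance $O_P(D^{(k+\ell_0)/2}/n)$. Since $r+1\le\min\{\sqrt\omega,\sqrt D\}$,
$$
\frac{D^{(k+\ell_0)/2}}{n}=\frac{(r+1)^{\ell_0-1}}{\omega}\le\omega^{-1/2}\to0 .
$$
The claim follows in this case.

*Algorithm 2.* Along the dimensions where it is used, $r\to\infty$. The anchor span is uniformly distributed, so $\|A^Tw\|^2=(1+o_P(1))\,r/D$. Also, $n_*\ge2^{1-k}D$ gives $Q=o(n)$.

Set
$$\epsilon=C\big(D^{(k-\ell)/2}Q/n\big)^{1/2}$$
with $C$ large. Fix $b\in\mathcal B$. By (6) and Chebyshev's inequality, each block average is within $\epsilon$ of $(w^Tb)^\ell$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-Q/8}\le(3\omega)^{-2r}$.

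A union bound shows that, with probability tending to one, $|\hat\mu(b)-(w^Tb)^\ell|\le\epsilon$ for all $b\in\mathcal B$. By (1),
$$
\epsilon^2\le C\Big(\frac rD\Big)^\ell\frac{\log(3\omega)}{\omega}=o\big((r/D)^\ell\big).
$$
Some $b\in\mathcal B$ has $w^Tb\ge(1-1/\omega)\|A^Tw\|$, and all have $|w^Tb|\le\|A^Tw\|$. Hence
$$
(w^T\hat b)^\ell=(1+o_P(1))\,(r/D)^{\ell/2}.
$$

Condition on the anchors, the first half of the samples, and $x_0$. By (6), $\hat g$ has mean
$$
(D/r)^{(\ell-1)/2}(w^T\hat b)^{\ell-1}g_0=\pm(1+o_P(1))\,g_0 .
$$
The sign is positive for odd $k$, since $\ell-1$ is then even. The conditional variance is at most
$$
C(D/r)^{\ell-1}D^{(k-\ell)/2}\|x_0\|^2/n=O_P(1/\omega).
$$
This proves the convergence claims.

*Classification.* The Bayes rule is a function of $g_0$, and a function of $|g_0|$ when all $L_y$ are even. Up to an event of arbitrarily small probability, it agrees with a step function having finitely many jumps. Since $g_0$ has a density, replacing $g_0$ by $\hat g$ (or $|g_0|$ by $|\hat g|$) changes the value of this step function with vanishing probability. Letting the approximation error tend to zero slowly gives the Bayes accuracy. ∎

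### F. Proof of Theorem 3

**Part 1, one spike.** First suppose that each node observes
$$X=wz^T+\Xi\in\mathbb R^{D\times m},$$
where $w$ is uniform, $z\sim\mathcal N(0,\beta I_m)$, and $\Xi$ has independent standard Gaussian entries. Put $s=r+1$ and $\varepsilon=ns/D^2$. We show that $I^\circ\to0$.

Choose a fixed $\delta\in(0,1/4)$ such that $m\le\bar m:=\lfloor(1-4\delta)D/\beta^2\rfloor$ for large $D$. Merge the nodes into groups of at most $\lfloor\bar m/m\rfloor$, and add independent samples so that each group has exactly $\bar m$. This can be done with at most $2n/\bar m+1$ groups. It can only increase $I^\circ$, since the merged Gram matrices contain the original ones.

For one group, condition on $\|z\|$. It is independent of $w$, so conditioning can only increase $J(s)$. The direction of $z$ remains uniform. By (9), the conditional kernel satisfies
$$
\Phi(t)=\mathbb Ee^{\|z\|^2t\tau}\le\exp\big(\|z\|^4t^2/(2\bar m)\big),
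$$
where $\tau$ is as in (9) with $D'=\bar m$. On the event $\|z\|^2\le(1+\delta)\beta\bar m$, this is at most $e^{(1-\delta)Dt^2/2}$. On that event we distinguish two ranges of $s$.

- Let $s\le S$. The experiment is unchanged by $w\mapsto-w$, so $\kappa_1=0$. Lemmas 1 and 2 give $\chi_S\le C$, and then $J(s)\le Cs^2/D$.
- Let $S<s\le\delta D/4$. The argument $t$ in (10) satisfies $t^2\le(1+\delta/2)\tau^2+(1+2/\delta)\|u\|^4$. Also, $(1-\delta)(1+\delta/2)\le1-\delta/2$ and $D-s\ge(1-\delta/4)D$. So (9) gives $J(s)\le C+CD\,\mathbb E\|u\|^4\le Cs^2/D$.

Given $z$, the law of $X$ given $w$ has divergence $\|z\|^2/2$ from pure noise. The conditional information is therefore always at most $\|z\|^2/2$. By the chi-square tail bound, the complementary event contributes at most $Ce^{-cD}$.

Lemma 4 for the merged network now gives
$$
I^\circ\le\frac1{D-1}+C\Big(\frac nD+1\Big)\frac sD\qquad\text{if }s\le\delta D/4. \tag{16}
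$$
Lemma 4 for the original network, using all $D$ coordinates and $J(D)\le\beta m/2$, gives
$$
I^\circ\le\frac1{D-1}+\frac{\beta n}D. \tag{17}
$$
If $s>\delta D/4$, use (17). If $s\le\delta D/4$ and $n\ge D$, use (16). In the remaining case use the better of the two, noting that $\min\{s,n\}/D\le\sqrt\varepsilon$. In all cases,
$$I^\circ\le\frac1{D-1}+C(\varepsilon+\sqrt\varepsilon)\to0 .$$

Let $L$ be the density of $\mathcal N(0,1+\beta)$ with respect to $\gamma$. Applying (15) to $\min\{L,R\}$ gives
$$
\int L\,|d\mu-d\mu'|\le2R\sqrt{I^\circ}+2\int(L-R)_+\,d\gamma .
$$
Let $D\to\infty$ and then $R\to\infty$. It follows that the laws of $\mathcal V$ under $x_0\sim\mathcal N(0,I+\beta ww^T)$ and under $x_0\sim\mathcal N(0,I)$ have total variation distance $o(1)$.

**Part 1, all classes.** Fix a class $y$, and let $w^{(1)},\dots,w^{(p)}$ be the columns of $U_y$. For $0\le j\le p$, let $P_j$ be the law of $O$ when the training data follow (4) and
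$$
x_0\sim\mathcal N\Big(0,\ I+\beta\sum_{b\le j}w^{(b)}w^{(b)T}\Big).
$$
To compare $P_{j-1}$ and $P_j$, condition on the anchors and on all $Kp-1$ columns other than $w=w^{(j)}$. Let $\mathcal E$ be the orthogonal complement of these columns. It has dimension $D-Kp+1$, and $w$ is uniform on its unit sphere.

Projected onto $\mathcal E$, the samples of class $y$, the anchors and the test input form the one-spike problem above. We can generate $O$ from the view $\mathcal V$ of that problem by the same random procedure under both laws, for two reasons.

- The components of all samples and of $x_0$ in $\mathcal E^\perp$ are independent of $w$ and of the projections. They have the same law in both cases.
- The projections of the other classes' samples are independent standard Gaussian vectors. The conditional law of their inner products with each other and with the remaining local vectors depends only on the Gram matrix of those remaining vectors.

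Thus $P_{j-1}$ and $P_j$ are at total variation distance $o(1)$, and so are $P_0$ and $P_p$. The law $P_p$ is that of $O$ given $y_0=y$, while $P_0$ does not depend on $y$. Every latent protocol therefore has accuracy at most $1/K+o(1)$.

**Part 2.** If $r+1\le\sqrt\omega$, then $n/D^2\ge\sqrt\omega$. Given the task and $x_0$, the statistic $\beta^{-1}x_0^T(\hat\Sigma_y^{(2)}-I)x_0$ has mean $\|U_y^Tx_0\|^2$ and variance at most $C\|x_0\|^4/n=o_P(1)$.

Otherwise $r\to\infty$. Put $M_y=A^TU_y$. Concentration of random projections and polarization give
$$M_y^TM_y=(r/D)(I_p+o_P(1)).$$
For $r\le n$, a Gaussian sample covariance in dimension $r$ with bounded population covariance has operator-norm error $O_P(\sqrt{r/n})$ [24]. Hence
$$
\|V_y-I-\beta M_yM_y^T\|=O_P\big(\sqrt{r/n}\big)=o_P(r/D).
$$
The population matrix has a gap $(\beta+o_P(1))\,r/D$ after its $p$-th eigenvalue. By the Davis–Kahan theorem, $E_yE_y^T$ is within $o_P(1)$ of the projector onto the range of $M_y$. Therefore
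$$
(D/r)\,M_y^TE_yE_y^TM_y=I_p+o_P(1).
$$

Condition on the task, the anchors, the first halves and $x_0$. The vector $z_y$ has mean $\sqrt{D/r}\,E_y^TM_yU_y^Tx_0$. Its total variance is at most $C(D/r)\|x_0\|^2/n=O_P(1/\omega)$. Thus $\|z_y\|=\|U_y^Tx_0\|+o_P(1)$.

In both cases the scores consistently estimate the Bayes scores. The latter have a joint density that does not depend on $D$. So Algorithm 3 agrees with the Bayes classifier with probability tending to one.

**Part 3.** Discard samples so that $m\beta^2/D$ tends to a constant greater than one. Let $\hat v$ be a top eigenvector of the local second-moment matrix of class 1. Above this threshold, $\|U_1^T\hat v\|^2$ converges in probability to a constant $\varrho>0$ [18]. Given $U_1$ and $\hat v$, the frame $U_2$ is uniform in the orthogonal complement of $U_1$, so $\|U_2^T\hat v\|\to0$ in probability.

Consequently, $\hat v^Tx_0$ converges in law to $\mathcal N(0,1+\beta\varrho)$ when $y_0=1$, and to $\mathcal N(0,1)$ when $y_0=2$. Its absolute value is a function of the local Gram matrix and labels. Predict class 1 if $|\hat v^Tx_0|>1$, and class 2 otherwise. With $g\sim\gamma$, the accuracy tends to
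$$
\frac1K\Big[1+\Pr\big(\sqrt{1+\beta\varrho}\,|g|>1\big)-\Pr(|g|>1)\Big]>\frac1K.\qquad∎
$$
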